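# A Short Proof of the No-Regret Property in Decentralized High-Dimensional Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

DuMBO is a decentralized Bayesian Optimization (BO) algorithm for additive objectives with factors of any size. Its main guarantee, due to Bardou, Thiran and Begin, is an immediate regret bound followed by a no-regret property. We prove both with the triangle inequality, a Gaussian tail bound and a counting argument. The proof keeps the original constants, covers every factor graph and every compact domain, and gives no regret almost surely. Like the original, it uses the identity between the posterior variance of the objective and the sum of the posterior variances of its factors. This identity holds when the factors are observed separately, but not in general. We show that it cannot simply be dropped: when only the sum is observed, both guarantees fail for a one-dimensional objective with two factors.

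## 1 Introduction

BO maximizes a noisy, expensive function $f$ by placing a Gaussian process (GP) prior on it and querying the maximizer of an acquisition function. In high dimension, $f$ is often modeled as a sum of factors, so that the acquisition function can be handled by message passing.

Bardou, Thiran and Begin [1] proposed such an algorithm, DuMBO, with no restriction on the size of the factors. Their main result is its asymptotic optimality [1, Theorem 5.2 and Corollary 5.3]. Their argument bounds the exploration term by differential calculus, studies the inner solver through nonsmooth analysis, and then imports the information-theoretic regret analysis of [2].

This paper replaces that chain with a self-contained proof of about one page (Appendices A and B). Its scope needs one caveat. The analysis in [1, Section 3.3 and Lemma G.1] takes as given that

$$\sigma_t^2(x)=\sum_{i=1}^n\big(\sigma_t^{(i)}(x)\big)^2, \tag{1}$$

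where $\sigma_t^2$ and $(\sigma_t^{(i)})^2$ are the posterior variances of $f$ and of its $i$th factor. Under (1), we prove the guarantees at full strength. However, (1) does not follow from the numbered assumptions of [1] when only the sum of the factors is observed. **In that generality the guarantees are false**, so we give counterexamples and corrected statements for that case.

## 2 Background

### 2.1 State of the Art

**Regret analyses.** The standard method is that of Srinivas et al. [3]. It bounds the immediate regret by a confidence width, sums the widths through the maximum information gain, and treats continuous domains with refining grids and a tail bound on the derivatives of $f$. Hoang et al. [2] adapt it to factor graphs, under an additional condition on the factor variances. Wang et al. [4] adapt it to separately observed factors. Theirs is the closest positive result: on a complete factor graph, their acquisition function is that of DuMBO.

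**Posterior dependence.** Summing the standard deviations of the factors was proposed by Kandasamy et al. [5], and a flaw in their variance comparison is reported in [2]. Rolland et al. [6] show that this sum bounds $\sigma_t$ from above, with an unbounded ratio. Wycoff [7] studies the neglected covariances empirically. The failure of (1) is thus known. We are not aware of an earlier counterexample to the regret guarantees of [1].

### 2.2 The Proposed Proof

Table 1 compares the two arguments.

*Table 1: Tools used at each step.*

| Step | In [1], relying on [2] | Here |
|---|---|---|
| Exploration term | Partial derivatives and integration | Triangle inequality |
| Immediate regret | Gaussian tail bound | The same |
| Sum of the widths | Information gain, extra variance condition | Counting queries in cells |
| Continuous domain | Refining grids, Lipschitz tail assumption on $f$ | Borel–Cantelli at a fixed point |
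| Requirement on the query | Global maximizer | Eventually as good as each point of a dense sequence |

Several ingredients are borrowed. The immediate regret step is that of [3]. Bounding a posterior variance by the number of nearby samples appears in Lederer et al. [8], and counting high-variance rounds by a covering appears, without noise, in Bull [9]. Kim et al. [10] showed, in a frequentist setting, that linearly many random candidates can replace exact maximization. Comparing with one fixed point at a time is routine in online learning. Unlike the information-gain method, our argument yields no convergence rate, and [1, Corollary 5.3] claims none.

Section 3 sets up the model, Section 4 describes the queries, Section 5 states the guarantees and Section 6 treats the case where (1) fails. Theorems 3.5 and 5.2 and Corollary 5.3 carry the same numbers as in [1].

## 3 Problem Formulation and First Results

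### 3.1 Core Assumptions

The domain $\mathcal D\subset\mathbb R^d$ is compact, possibly finite. As in the analysis of [1], the decomposition and the kernels are fixed and known.

**Assumption 3.1.** $f=\sum_{i=1}^n f^{(i)}$, where $f^{(i)}$ depends only on the coordinates in a nonempty set $\mathcal V_i$.

**Assumption 3.2.** The $f^{(i)}$ are independent centered GPs with kernels $k^{(i)}$.

**Assumption 3.3.** Each $k^{(i)}$ is $L$-Lipschitz.

We do not need the Hessian bound that [1] also imposes. With $k=\sum_i k^{(i)}$, these assumptions give

$$\mathbb E\big(f(x)-f(x')\big)^2=k(x,x)-2k(x,x')+k(x',x')\le 2nL\|x-x'\|. \tag{2}$$

We work with a continuous version of $f$, so that a maximizer $x^*$ exists. Such a version exists whenever $\int_0^1\sqrt{\log N(\varepsilon)}\,d\varepsilon<\infty$, where $N$ is the covering number in the $L^2$ metric of the process [11]. Here $N(\varepsilon)=O(\varepsilon^{-2d})$ by (2).

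For queries $x^1,x^2,\dots$, the immediate regret is $r_t=f(x^*)-f(x^t)$ and the cumulative regret is $R_T=\sum_{t\le T}r_t$.

### 3.2 Inference Formulas

Two observation models appear in [1]. In both, the noises are centered Gaussian variables with fixed positive variances, independent of each other and of the factors.

- **Scalar output.** Round $t$ reveals $y_t=f(x^t)+\epsilon_t$, where $\epsilon_t$ has variance $\sigma^2$.
- **Decomposed output.** Round $t$ reveals a noisy value of each $f^{(i)}(x^t)$. We write $y_t$ for the sum of these values and $\sigma^2$ for its noise variance.

Each query is determined by the past, which includes any independent randomization. Given the past at round $t$, we have $f(x)\sim\mathcal N(\mu_t(x),\sigma_t^2(x))$, and $f^{(i)}(x)$ is Gaussian with standard deviation $\sigma_t^{(i)}(x)$.

We use a standard property of Gaussian conditioning. These variances depend only on the past query locations. Each is the least mean squared error of a linear predictor built from observations at those locations, regarded as fixed.

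**Assumption 3.4.** Identity (1) holds for all $t$ and $x$.

This assumption is automatic with decomposed output. Indeed, both the prior and the likelihood then factorize over $i$, so the factors stay independent under the posterior.

### 3.3 Acquisition Function

Let $\mathcal N_i=\{j:\mathcal V_i\cap\mathcal V_j\ne\emptyset\}$. For $\beta_t>0$, the acquisition function of [1] is

$$\varphi_t(x)=\mu_t(x)+\beta_t^{1/2}S_t(x),\qquad S_t(x)=\sum_{i=1}^n\sqrt{\sum_{j\in\mathcal N_i}\frac{\big(\sigma_t^{(j)}(x)\big)^2}{|\mathcal N_j|^2}}.$$

The next result is proved in Appendix A.

**Theorem 3.5.** *For every factor graph and every $x\in\mathcal D$,*

$$\sqrt{\sum_{i=1}^n\big(\sigma_t^{(i)}(x)\big)^2}\;\le\;S_t(x)\;\le\;\sum_{i=1}^n\sigma_t^{(i)}(x).$$

*In particular, under Assumption 3.4,*

$$\sigma_t(x)\le S_t(x)\le\sqrt n\,\sigma_t(x). \tag{3}$$

## 4 DuMBO

The regret analysis of [1, Appendix G] takes $x^t\in\arg\max_{\mathcal D}\varphi_t$. We call this the *exact rule*. The no-regret property needs less.

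**Definition 4.1.** A query rule is *admissible* if there is a deterministic dense sequence $z_1,z_2,\dots$ in $\mathcal D$ such that, for each $j$, we have $\varphi_t(x^t)\ge\varphi_t(z_j)$ for all large $t$.

The exact rule is admissible. So is the *safeguarded rule*, which runs any solver and queries the best point, according to $\varphi_t$, among the solver's output and $z_1,\dots,z_t$. The safeguard costs $t+1$ evaluations of $\varphi_t$, whatever the size of the factors.

In [1], the solver is the Alternating Direction Method of Multipliers (ADMM), and exactness is argued from [1, Theorem 5.1] and [12]. The result of [12] gives convergence to a stationary point, which need not be a global maximizer. We therefore make no claim about ADMM alone. With the safeguard, no analysis of the solver is needed. For completeness, Appendix D examines [1, Theorem 5.1], but nothing else depends on it.

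## 5 Asymptotic Optimality

We first show that the posterior uncertainty at the queries is small on average, however they are chosen. We then bound the regret by this uncertainty. The proofs are in Appendix B.

**Lemma 5.1.** *Under Assumptions 3.1–3.3, in either observation model and uniformly over all query sequences,*

$$\sum_{t\le T}\sigma_t(x^t)=O(T/\log T).$$

**Theorem 5.2.** *Let Assumptions 3.1–3.4 hold with $\mathcal D$ finite. Let $\delta\in(0,1)$ and $\beta_t=2\log\frac{|\mathcal D|\pi^2t^2}{6\delta}$. With probability at least $1-\delta$, the exact rule satisfies*

$$r_t\le2\beta_t^{1/2}S_t(x^t)\qquad\text{for all }t\ge1.$$

The inequality behind Theorem 5.2, combined with Lemma 5.1, handles finite and continuous domains at once.

**Corollary 5.3.** *Let Assumptions 3.1–3.4 hold. Suppose that $\beta_t=O(\log t)$ and $\sum_t e^{-\beta_t/2}<\infty$. Then every admissible rule, and in particular the exact rule, satisfies $R_T/T\to0$ almost surely.*

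The increasing sequence $\beta_t=4\log(t+1)$ qualifies, as does the sequence of Theorem 5.2.

## 6 Scalar Output

We now drop Assumption 3.4. Take $d=1$, $n=2$, scalar output with $\sigma^2=1$, and

$$f^{(1)}(x)=Ax^2,\qquad f^{(2)}(x)=Bx, \tag{4}$$

where $A\sim\mathcal N(0,16)$ and $B\sim\mathcal N(0,1)$ are independent. Let $\mathcal D$ be $\{-1,1\}$, $\{-1,0,1\}$ or $[-1,1]$. The kernels are polynomials, so all three numbered assumptions of [1] hold. On $\{-1,1\}$, the kernels are even stationary.

The first query of the exact rule is $1$ or $-1$. By symmetry, we take $x^1=1$. The following two results are proved in Appendix C.

**Proposition 6.1.** *For the objective (4) under the exact rule:*

1. *$S_2(-1)<\sigma_2(-1)$, so $S_t$ is not an upper bound on the posterior standard deviation.*
2. *On $\{-1,0,1\}$, for all sufficiently small $\delta$, the bound of Theorem 5.2 fails at $t=2$ with probability greater than $\delta$.*
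3. *On each of the three domains, there is an event of positive probability on which $R_T\ge2T$ for every $T$ and every positive sequence $(\beta_t)$.*

Each guarantee can be restored by a small change to the algorithm.

**Proposition 6.2.** *Let only Assumptions 3.1–3.3 hold, and let $\Delta=\max_i|\mathcal N_i|$.*

1. *Theorem 5.2 holds with $\Delta\beta_t$ in place of $\beta_t$, both in $\varphi_t$ and in the bound.*
2. *Corollary 5.3 holds for the safeguarded rule if its $t+1$ candidates are ranked by $\mu_t+\beta_t^{1/2}\sigma_t$.*

## 7 Conclusion

When the posterior variances of the factors add up, DuMBO has no regret for two elementary reasons. Its exploration term is within a factor $\sqrt n$ of the posterior standard deviation, and that deviation is small at most queries in a compact domain. When only the sum of the factors is observed, the first reason can fail and the regret can be linear. Ranking a short list of candidates with the true posterior variance restores the guarantee.

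## A Acquisition Function

**Proof of Theorem 3.5.** Let $s=(\sigma_t^{(j)}(x))_j\in\mathbb R^n$. With $e_1,\dots,e_n$ the standard basis, set

$$v_i=\sum_{j\in\mathcal N_i}\frac{s_j}{|\mathcal N_j|}\,e_j,\qquad\text{so that}\qquad S_t(x)=\sum_i\|v_i\|_2 .$$

Since $j\in\mathcal N_i$ if and only if $i\in\mathcal N_j$, each index $j$ occurs in exactly $|\mathcal N_j|$ of the sums defining the $v_i$. Hence $\sum_i v_i=s$. All entries are nonnegative, so

$$\|s\|_2\le\sum_i\|v_i\|_2\le\sum_i\|v_i\|_1=\|s\|_1\le\sqrt n\,\|s\|_2 .$$

Under Assumption 3.4, $\|s\|_2=\sigma_t(x)$, which gives (3). ∎

## B Regret Bounds

**Proof of Lemma 5.1.** The variances depend only on the query locations, so we may treat these as fixed. For an integer $m\ge1$, partition $\mathcal D$ into $O(m^d)$ cells of diameter at most $1/m$.

The first $m$ queries in each cell account for $O(m^{d+1})$ rounds in total. Each of these rounds contributes at most $\max_x\sqrt{k(x,x)}$ to the sum.

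For any other round $t$, choose a set $J$ of $m$ earlier rounds whose queries lie in the cell of $x^t$. The average of their outputs is a linear predictor of $f(x^t)$. By the triangle inequality in $L^2$ and (2),

$$\sigma_t(x^t)\le\Big\|f(x^t)-\frac1m\sum_{j\in J}y_j\Big\|_{L^2}\le\frac1m\sum_{j\in J}\big\|f(x^t)-f(x^j)\big\|_{L^2}+\frac{\sigma}{\sqrt m}\le\frac{\sqrt{2nL}+\sigma}{\sqrt m}.$$

The sum is therefore $O(m^{d+1}+T/\sqrt m)$. Take $m=\lceil\log^2T\rceil$. ∎

The two remaining proofs share the optimism argument of [3]. Call a point $u$ *bad at time $t$* if

$$|f(u)-\mu_t(u)|>\beta_t^{1/2}S_t(u).$$

A standard Gaussian variable $G$ satisfies $\Pr(|G|>c)\le e^{-c^2/2}$ for $c\ge0$, and $\sigma_t\le S_t$ by (3). Conditioning on the past shows that, for a fixed point $u$ and also for $u=x^t$,

$$\Pr(u\text{ is bad at time }t)\le e^{-\beta_t/2}. \tag{5}$$

If neither $z$ nor $x^t$ is bad at time $t$, and if $\varphi_t(z)\le\varphi_t(x^t)$, then

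$$f(z)\le\varphi_t(z)\le\varphi_t(x^t)\le f(x^t)+2\beta_t^{1/2}S_t(x^t). \tag{6}$$

**Proof of Theorem 5.2.** By (5), the probability that some point of $\mathcal D$ is ever bad is at most

$$|\mathcal D|\sum_{t\ge1}e^{-\beta_t/2}=\frac{6\delta}{\pi^2}\sum_{t\ge1}\frac1{t^2}=\delta .$$

Outside this event, apply (6) with $z=x^*$. ∎

**Proof of Corollary 5.3.** Fix a point $z_j$ of the dense sequence. By (5) and the Borel–Cantelli lemma, almost surely there are only finitely many $t$ at which $z_j$ or $x^t$ is bad. By admissibility, (6) and (3), for all large $t$,

$$f(z_j)-f(x^t)\le2\sqrt{n\beta_t}\;\sigma_t(x^t).$$

By Lemma 5.1 and $\beta_t=O(\log t)$, the average of the right-hand side over $t\le T$ is $O(1/\sqrt{\log T})$. Finitely many exceptional rounds do not affect a limiting average, so almost surely

$$\limsup_{T\to\infty}R_T/T\le f(x^*)-f(z_j).$$

With probability one, this holds for all $j$ simultaneously. The infimum of the right-hand side over $j$ is $0$, because $f$ is continuous and $(z_j)$ is dense. Since $R_T\ge0$, the result follows. ∎

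## C Scalar Output

**Proof of Proposition 6.1.** Let $a_t$ and $b_t$ be the posterior variances of $A$ and $B$. Since $\mathcal N_1=\mathcal N_2=\{1,2\}$,

$$S_t(x)=\sqrt{a_tx^4+b_tx^2}.$$

This function vanishes at $0$ and is maximal at both $1$ and $-1$.

*Part 1.* The output $y_1=A+B+\epsilon_1$ has variance $18$. Its covariances with $A$, $B$ and $f(-1)=A-B$ are $16$, $1$ and $15$. Hence

$$S_2(\pm1)^2=\Big(16-\frac{16^2}{18}\Big)+\Big(1-\frac1{18}\Big)=\frac{49}{18},\qquad \sigma_2^2(-1)=17-\frac{15^2}{18}=\frac{81}{18}.$$

*Part 2.* Set $M=\mu_2(-1)=15y_1/18$ and $W=f(-1)-M$. These are independent centered Gaussian variables with variances $225/18$ and $81/18$. Let $u=(49\beta_2/18)^{1/2}$ and consider the event

$$-u-1<M<-u,\qquad u+1<W<u+2 .$$

On this event, $\mu_2(1)=17M/15<M$, so $\varphi_2(\pm1)\le M+u<0=\varphi_2(0)$. Thus $x^2=0$, and the claimed bound reads $r_2\le0$. Yet $r_2\ge f(-1)-f(0)=M+W>0$.

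As $\delta\to0$, the Gaussian densities show that this event has probability

$$\exp\Big(-\frac{u^2}{2}\Big(\frac{18}{225}+\frac{18}{81}\Big)+O(u)\Big)=\exp\Big(-\kappa\frac{\beta_2}{2}+O\big(\beta_2^{1/2}\big)\Big),\qquad\kappa=\frac{49}{225}+\frac{49}{81}<1 .$$

Since $e^{-\beta_2/2}=\delta/(2\pi^2)$, this probability is $\delta^{\kappa+o(1)}$. It exceeds $\delta$ when $\delta$ is small.

*Part 3.* By the strong law of large numbers, $\nu=\inf_{m\ge1}\frac1m\sum_{j\le m}\epsilon_j$ is almost surely finite. Since $A$ is Gaussian and independent of $(B,\nu)$, the event

$$E=\{B<-1,\ A+B+\nu>0\}$$

has positive probability. It does not depend on $(\beta_t)$.

We show by induction that, on $E$, every query equals $1$. If the first $m$ queries equal $1$, their average output satisfies $\bar y\ge A+B+\nu>0$, and

$$\mu_{m+1}(x)=\frac{16x^2+x}{17+1/m}\,\bar y .$$

This function has its unique maximum at $1$, where $S_{m+1}$ is also maximal. Hence $x^{m+1}=1$. Therefore, on $E$, we have $r_t\ge f(-1)-f(1)=-2B>2$ for all $t$. ∎

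The proof of Part 3 applies unchanged to the exploration term $\sum_i\sigma_t^{(i)}$ of [2], which is also maximal at $\pm1$.

**Proof of Proposition 6.2.** Each vector $v_i$ of Appendix A has at most $\Delta$ nonzero entries. The triangle inequality for posterior standard deviations and the Cauchy–Schwarz inequality give

$$\sigma_t(x)\le\sum_i\sigma_t^{(i)}(x)=\sum_i\|v_i\|_1\le\sqrt\Delta\,S_t(x).$$

The proof of Theorem 5.2 uses Assumption 3.4 only through the left inequality of (3). It therefore applies with $\sqrt\Delta\,S_t$ in place of $S_t$, which is Part 1.

The proof of Corollary 5.3 uses Assumption 3.4 only through (3), which is trivially true with $\sigma_t$ in place of $S_t$. The modified rule is admissible for the resulting acquisition function, which gives Part 2. ∎

## D Restricted Prox-Regularity and KL Property

Theorem 5.1 of [1] makes two assertions about Lipschitz, twice differentiable kernels with bounded Hessians. Its proof treats $k^{(i)}(x,x)$ as a constant and uses Taylor expansions. Accordingly, we take this constant to be positive and the domains to be compact and convex. The first assertion then has a short proof, whereas the second is false.

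**Proposition D.1.** *In this setting, for a fixed $c_i\ge0$, the local acquisition function*

$$\psi=\mu_t^{(i)}+\beta_t^{1/2}\sqrt{\big(\sigma_t^{(i)}\big)^2/|\mathcal N_i|^2+c_i}$$

*is restricted prox-regular. In fact, there is a $\gamma>0$ such that, for all $x$ and $x'$,*

$$\psi(x')+\frac\gamma2\|x'-x\|^2\ge\psi(x)+\nabla\psi(x)^\top(x'-x).$$

**Proof.** Every linear predictor of $f^{(i)}(x)$ has a positive mean squared error: the zero predictor has error $k^{(i)}(x,x)$, and any other one contains independent noise. By continuity and compactness, $(\sigma_t^{(i)})^2$ is thus bounded away from $0$.

Both $\mu_t^{(i)}$ and $(\sigma_t^{(i)})^2$ are polynomials in the functions $k^{(i)}(\cdot,x^j)$, $j<t$, so their first and second derivatives are bounded. By the chain rule, $\|\nabla^2\psi\|\le\gamma$ for some $\gamma>0$. Taylor's theorem gives the inequality. ∎

The second assertion is that the augmented Lagrangian $\mathcal L_\eta$ has the Kurdyka–Łojasiewicz (KL) property. At a point $p$, this property requires a function $\xi$ such that

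$$\xi'\big(\mathcal L_\eta(q)-\mathcal L_\eta(p)\big)\,\|\nabla\mathcal L_\eta(q)\|\ge1$$

for all $q$ near $p$ whose value is slightly larger than $\mathcal L_\eta(p)$. In particular, no such $q$ can be a critical point.

**Proposition D.2.** *The KL property can fail for a $C^\infty$ kernel with $k(x,x)=1$.*

**Proof.** Take $n=d=1$, $\mathcal D=[-1,1]$ and $\sigma^2=1$. Let $g(x)=e^{-1/x^2}\sin^2(1/x)$, with $g(0)=0$, and let $k(x,x')=\cos(g(x)-g(x'))$. This is a smooth kernel with feature map $(\cos g,\sin g)$.

Since $\varphi_1$ is constant, $x^1=0$ is a valid first query. If $y_1<0$, then

$$\varphi_2=\frac{y_1}{2}\cos g+\beta_2^{1/2}\sqrt{1-\tfrac12\cos^2g}$$

is a smooth, strictly increasing function of $g\in[0,1]$.

Between its zeros $1/((j+1)\pi)$ and $1/(j\pi)$, the function $g$ has a local maximizer $u_j$ with $g(u_j)>0$. The points $(u_j,u_j,0)$ are therefore critical for

$$\mathcal L_\eta(x,\bar x,\lambda)=\varphi_2(x)-\lambda(x-\bar x)-\frac\eta2(x-\bar x)^2 .$$

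They converge to the origin, and their values converge to $\mathcal L_\eta(0,0,0)$ while staying strictly above it. Hence the KL property fails at the origin. ∎
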